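# Approximation Schemes for Capacitated Nested Logit Assortments When Product Costs Are Paid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study capacitated assortment planning under the nested logit model when each product earns a nonlinear, possibly negative, function of its purchase probability. If all dissimilarity factors are at most one, we obtain a fully polynomial-time approximation scheme (FPTAS) for revenue net of fixed costs and concave operating costs, with any number of nests and levels. For arbitrary monotone profit functions and a fixed number of levels, we obtain a polynomial-time approximation scheme (PTAS) whose exponent $O(1/\epsilon)$ is optimal under the Exponential Time Hypothesis. If a single nest has a dissimilarity factor above one, fixed costs make the problem NP-hard to approximate within any factor.

**Keywords:** Assortment Planning, Nested Logit, Product Costs, Sum-of-Ratios, and Approximation Scheme.

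## 1. Motivation and Introduction

A retailer who adds a product to an assortment uses up capacity and also incurs costs. Rusmevichientong, Shen and Shmoys [15] gave a PTAS for capacitated assortment planning under the nested logit model with a fixed number of nests. Each of their products has a fixed cost, which counts against a budget but is never subtracted from the profit. Their algorithm bounds the denominator of each ratio by a second knapsack constraint and then applies the method of Frieze and Clarke [5]. Subsequent work allowed arbitrarily many nests [2, 4] and replaced the PTAS by an FPTAS [3]. The strongest such result is the FPTAS of Segev [16], which allows any number of nests and even dissimilarity factors above one. These schemes can avoid the second constraint because a small relative error in a denominator causes only a small relative error in revenue.

We ask what happens when the costs are paid. The net profit can be exponentially smaller than the revenue, so a small relative error in a denominator can erase it. The objective is also no longer a single ratio, so the parametric method of Megiddo [14] used in [15] does not apply. *For which cost structures does an approximation scheme survive, and when does the denominator really act as a second knapsack constraint?*

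The closest earlier work concerns the multinomial logit (MNL) model with fixed costs. Kunnumkal, Rusmevichientong and Topaloglu [10] give a PTAS for the unconstrained problem, and Chen, Golrezaei and Susan [1] give an FPTAS under a cardinality constraint. Relaxations and exact methods appear in [9, 11]. Concave inventory costs were studied by van Ryzin and Mahajan [17] for products with a common margin. We know of no earlier approximation scheme with fixed costs for the nested logit model, and of no earlier FPTAS with fixed costs and a general capacity constraint even for the MNL model.

Our answer has three parts. The first two assume dissimilarity factors at most one.

1. With fixed costs and concave operating costs, there is an FPTAS on every nesting tree (Theorem 4.1).
2. With arbitrary monotone profits, the second constraint is real, and there is no FPTAS even for the MNL model unless P = NP (Theorem 2.2). There is still a PTAS for any number of nests and any fixed depth. At unbounded depth there is a PTAS if the product of the dissimilarity factors along each path is at least inverse polynomial (Theorem 4.2).
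3. With fixed costs and one dissimilarity factor above one, it is NP-hard to decide whether any assortment is profitable (Theorem 2.3).

Both algorithms approximate the *demand that a product loses to its competitors* to small relative error. This loss is computed by a chain of concave maps, which do not amplify relative errors in increments.

## 2. Problem Formulation

We use the multi-level nested logit model (see [12]). There is a rooted tree with $n$ nodes whose leaves are the products $1,\dots,N$, where $N\ge2$. The internal nodes, including the root, are *nests*. Let $T_x$ be the set of products at or below node $x$. The *depth* $d$ is the largest number of nests containing one product.

Product $\ell$ has a weight $v_\ell>0$, and nest $x$ has a no-purchase weight $b_x\ge0$. Each non-root nest has a dissimilarity factor $\tau_x\in(0,1]$, and we put $\alpha_x=1-\tau_x$. We set $\alpha_x=1$ at the root and $\tau_\ell=1$ at the leaves. For an assortment $S$, define
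$$V_\ell(S)=v_\ell\,\mathbf 1[\ell\in S],\qquad V_x(S)=b_x+\sum_{u\text{ child of }x}W_u(S),\qquad W_u(S)=V_u(S)^{\tau_u}.$$
If $S$ meets $T_x$, let $Y_x(S)$ be the sum of $\alpha_u\log V_u(S)$ over the nests $u$ on the path from the root to $x$, inclusive. A product $\ell\in S$ is purchased with probability
$$P_\ell(S)=v_\ell\, e^{-Y_\ell(S)}.$$
The model of [15] has $d=2$, with $b_x=1$ at the root and $b_x=0$ elsewhere. The MNL model has $d=1$.

An offered product uses $c_\ell\in[0,C]$ units of capacity. It earns $\varphi_\ell(p)$ if its purchase probability is $p$. Our problem is
$$\text{(NET PROFIT)}\qquad Z^*=\max\Big\{F(S):=\sum_{\ell\in S}\varphi_\ell(P_\ell(S))\ \Big|\ \sum_{\ell\in S}c_\ell\le C\Big\}.$$

Let $\psi_\ell=\max\{\varphi_\ell,0\}$. We call the profits *monotone* if every $\psi_\ell$ is nondecreasing. We call them *scale-convex* if, in addition, every map $s\mapsto\psi_\ell(e^s)$ is convex.

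If $\varphi_\ell$ is convex and $\varphi_\ell(0)\le0$, then $\psi_\ell$ is convex and nondecreasing, and hence scale-convex. This covers
$$\varphi_\ell(p)=\pi_\ell p-s_\ell p^{\beta_\ell}-f_\ell,\qquad s_\ell,f_\ell\ge0,\quad 0<\beta_\ell\le1,$$
which combines product-specific margins, inventory costs as in [17], and fixed costs. Charging the fixed costs of [15] is the case $s_\ell=0$, $f_\ell=c_\ell$. Limited supplies and minimum-sales requirements give profits that are monotone but generally not scale-convex.

We count arithmetic operations, comparisons, exponentials, logarithms and evaluations of $\varphi_\ell$ at unit cost. Section 4.3 treats finite precision. Write
$$F^+(S)=\sum_{\ell\in S}\psi_\ell(P_\ell(S)),\qquad M=\max_\ell\psi_\ell(P_\ell(\{\ell\})).$$

**Lemma 2.1 (Positive Parts).** *Suppose the profits are monotone. For any $S$, the set $S^+=\{\ell\in S:\varphi_\ell(P_\ell(S))>0\}$ satisfies $F(S^+)\ge F^+(S)$. In particular, $M\le Z^*$.*

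*Proof.* Each $V_x$ is nondecreasing and each $\alpha_x$ is nonnegative, so $P_\ell(S^+)\ge P_\ell(S)$ for $\ell\in S^+$. Hence $\psi_\ell(P_\ell(S^+))\ge\psi_\ell(P_\ell(S))>0$, and $\varphi_\ell$ agrees with $\psi_\ell$ at $P_\ell(S^+)$. Sum over $S^+$. Singletons give the last claim. ∎

If $M=0$, the empty assortment is optimal, so our algorithms assume $M>0$. The next two results limit what any algorithm can achieve.

**Theorem 2.2 (Monotone Profits).** *Two-dimensional knapsack reduces, with objective values preserved, to NET PROFIT under the MNL model with monotone profits $\pi_\ell\min\{p,\bar p_\ell\}-f_\ell$. Hence this case has no FPTAS unless P = NP. Under the Exponential Time Hypothesis, it has no approximation scheme with running time $N^{o(1/\epsilon)}L^{O(1)}$, where $L$ is the input length.*

*Proof.* Consider maximizing $\sum_{S}u_\ell$ subject to $\sum_S a_\ell\le B$ and $\sum_S c_\ell\le C$, with nonnegative integer data. We may assume $a_\ell\ge1$, by replacing $a_\ell$ with $(N+1)a_\ell+1$ and $B$ with $(N+1)B+N$. Use the MNL model $P_\ell(S)=a_\ell/(1+\sum_{j\in S}a_j)$ and
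$$\varphi_\ell(p)=\frac{u_\ell(B+1)(B+2)}{a_\ell}\min\Big\{p,\frac{a_\ell}{B+1}\Big\}-u_\ell(B+1).$$
If $\sum_S a_j\le B$, each offered product earns exactly $u_\ell$. Otherwise each earns at most zero. The two lower bounds are known for two-dimensional knapsack, from [13] and [7] respectively; see also [8]. ∎

**Theorem 2.3 (Dissimilarity Above One).** *Fix a rational $\tau>1$, and let the root have a single child nest with factor $\tau$. Deciding whether $Z^*>0$ is NP-hard, even with $\varphi_\ell(p)=\pi p-f_\ell$ and no capacity constraint.*

*Proof.* Take no-purchase weights $1$ at the root and $0$ in the nest, and let $f_\ell=v_\ell$. For nonempty $S$, put $V=\sum_S v_\ell$ and $H(V)=V+V^{1-\tau}$. Then $P_\ell(S)=v_\ell/H(V)$, so $F(S)>0$ exactly when $H(V)<\pi$.

The function $H$ has a positive second derivative and is minimized at $V_0=(\tau-1)^{1/\tau}$. Thus there are constants $\kappa_1,\kappa_2>0$ such that
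$$\kappa_1(V-V_0)^2\le H(V)-H(V_0)\le\kappa_2(V-V_0)^2\quad\text{for }|V-V_0|\le V_0/2.$$
Fix $\theta\in(0,1/4]$ with $\kappa_2\theta^2\le\kappa_1/8$.

Given a SUBSET SUM instance with positive integers $a_\ell$ and target $B$, choose a rational $s$ with $|sB-V_0|\le\theta V_0/B$. Set $v_\ell=sa_\ell$ and $\Delta=\kappa_1V_0^2/(8B^2)$. If $\sum_Sa_\ell=B$, then $H(V)\le H(V_0)+\Delta$. Otherwise $|V-V_0|\ge s-\theta V_0/B\ge V_0/(2B)$, and convexity gives $H(V)\ge H(V_0)+2\Delta$. Choose a rational $\pi$ strictly between these two bounds. Both $s$ and $\pi$ need only $O(\log 2B)$ bits and can be computed in polynomial time. ∎

## 3. Connection to a Finite-State Problem

We now replace the choice probabilities by lower bounds that are computed with few possible values at each node. We first record two consequences of concavity. For $a\le s$ and $\rho\ge1$, let
$$I_\rho(a,s)=[\,s,\ a+\rho(s-a)\,].$$
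A point of this interval overestimates the increment from $a$ to $s$ by a factor of at most $\rho$.

**Lemma 3.1 (Error Preservation).** *If $t\in I_\rho(a,s)$ and $\omega$ is concave and nondecreasing on $[a,\infty)$, then $\omega(t)\in I_\rho(\omega(a),\omega(s))$. If also $t'\in I_\rho(a',s')$, then $t+t'\in I_\rho(a+a',s+s')$.*

*Proof.* Let $\bar t=a+\rho(s-a)$. Then $\omega(s)\le\omega(t)\le\omega(\bar t)$, and concavity gives $\omega(s)\ge(1-1/\rho)\omega(a)+\omega(\bar t)/\rho$. Rearranging proves the first claim. The second follows by addition. ∎

Let $g$ be one of the nondecreasing set functions $V_x$ or $Y_x$. A set is *admissible* if $g$ is defined on it. Every set is admissible for $V_x$, and the sets meeting $T_x$ are admissible for $Y_x$.

**Lemma 3.2 (Subadditive Increments).** *For admissible $A\subseteq S$,*
$$g(S)-g(A)\le\sum_{j\in S}\big(g(A\cup\{j\})-g(A)\big).$$

*Proof.* The inequality holds for $V_\ell$ at a leaf. It is preserved by nonnegative linear combinations and by adding constants. It is also preserved by composition with a concave nondecreasing $\omega$, because $t\mapsto\omega(g(A)+t)-\omega(g(A))$ is nondecreasing and subadditive for $t\ge0$. All the functions $V_x$ and $Y_x$ are built by these operations. ∎

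For the rounding and the algorithm, we give each nest at most two children by inserting nests with $\tau=1$ and $b=0$. This changes no $Y_\ell$, and the new tree has at most $n$ nests.

Fix an integer $k\ge1$ and $\delta\in(0,1]$, and let $\gamma=\delta/(4n)$. An *anchor* for $g$ is an admissible set of at most $k$ products. The grid $\mathrm{Dom}(g)$ consists of the numbers
$$g(A)\qquad\text{and}\qquad g(A)+(1+\gamma)^i\big(g(A\cup\{j\})-g(A)\big),$$
where $A$ is an anchor, $j$ is a product, and $i$ is an integer with $0\le i\le\lceil\log_{1+\gamma}2N\rceil$. Its size is at most
$$K=O\big(nN^{k+1}\log(2N)/\delta\big).$$
Let $\lceil t\rceil_g$ be the least grid point that is at least $t$, or $\infty$ if there is none.

Starting with $\hat V_\ell=V_\ell$ at the leaves, define for each nest
$$\hat V_x(S)=\Big\lceil b_x+\sum_{u\text{ child of }x}\hat V_u(S)^{\tau_u}\Big\rceil_{V_x},\qquad 
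\hat Y_x(S)=\Big\lceil\hat Y_{\mathrm{parent}(x)}(S)+\alpha_x\log\hat V_x(S)\Big\rceil_{Y_x}.\tag{1}$$
The parent term is zero at the root, and we set $\hat Y_x=\infty$ if $\hat V_x=0$. For a product, put $\hat Y_\ell=\hat Y_{\mathrm{parent}(\ell)}$ and $\hat P_\ell=v_\ell e^{-\hat Y_\ell}$.

**Lemma 3.3 (Anchored Rounding).** *Whenever $\ell\in A\subseteq S$ and $|A|\le k$,*
$$Y_\ell(S)\le\hat Y_\ell(S)\le Y_\ell(S)+\delta\big(Y_\ell(S)-Y_\ell(A)\big).$$

*Proof.* Fix $S$, and consider a function $g$ for which $S$ is admissible. Call $t$ a *$\rho$-estimate* of $g$ if $t\in I_\rho(g(A),g(S))$ for every anchor $A\subseteq S$. We claim that if $t$ is a $\rho$-estimate with $\rho\le2$, then every point of $[t,\lceil t\rceil_g]$ is a $(1+\gamma)\rho$-estimate.

Let $A^\circ$ maximize $g$ among the anchors contained in $S$. If $g(A^\circ)=g(S)$, then $t=g(A^\circ)$ is a grid point and the claim holds. Otherwise, let $\Delta=\max_{j\in S}\big(g(A^\circ\cup\{j\})-g(A^\circ)\big)$. By Lemma 3.2 and monotonicity,
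$$0<\Delta\le t-g(A^\circ)\le2N\Delta.$$
The grid points based at $A^\circ$ therefore give, for every anchor $A\subseteq S$,
$$\lceil t\rceil_g-t\le\gamma\big(t-g(A^\circ)\big)\le\gamma\big(t-g(A)\big).$$
Thus $\lceil t\rceil_g-g(A)\le(1+\gamma)\rho\,(g(S)-g(A))$, which proves the claim.

Note that $(1+\gamma)^{2n}\le e^{\delta/2}\le1+\delta\le2$. By Lemma 3.1 and the claim, an induction from the leaves shows that $\hat V_x(S)$ is a $(1+\gamma)^h$-estimate of $V_x$, where $h\le n$ is the height of $x$.

Now descend from the root toward $\ell$. An anchor for $Y_x$ is also an anchor for $Y_{\mathrm{parent}(x)}$ and for $V_x$, and $V_x$ is positive on it. Lemma 3.1 and the claim show that, at the $i$th nest $x$ on this path, $\hat Y_x(S)$ is a $(1+\gamma)^{n+i}$-estimate of $Y_x$. Since $i\le n$, the lemma follows. ∎

## 4. An FPTAS and a PTAS for NET PROFIT

Let $\sigma$ be the minimum, over products $\ell$, of $\prod\tau_x$ taken over the non-root nests $x$ containing $\ell$. Let
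$$D=1+\max_{x,\ \ell\in T_x}\log\frac{V_x(\{1,\dots,N\})}{V_x(\{\ell\})}.$$
For rational data, $D$ is at most linear in the input length. Our main results hold for $0<\epsilon<1$ and dissimilarity factors in $(0,1]$.

**Theorem 4.1 (FPTAS).** *For scale-convex profits and any tree, a feasible assortment $S$ with $F(S)\ge(1-\epsilon)Z^*$ can be found in a number of operations polynomial in $n$ and $1/\epsilon$.*

**Theorem 4.2 (PTAS).** *For monotone profits, a feasible assortment $S$ with $F(S)\ge(1-\epsilon)Z^*$ can be found within either of the following operation bounds:*

*(a) $n^{O(1)}N^{O(d^3/\epsilon)}$;*

*(b) $(nD/\sigma)^{O(1)}N^{O(\log(2/\epsilon)/\epsilon)}$.*

By Theorem 2.2, the dependence of the exponent on $\epsilon$ in (a) is optimal for fixed $d$ under the Exponential Time Hypothesis. We have not optimized the polynomial in Theorem 4.1, whose degree is large. We leave open whether monotone profits admit a PTAS when both $d$ and $1/\sigma$ are unrestricted.

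Theorem 4.1 needs only anchors of size one. A monotone profit, however, may vanish under an arbitrarily small loss of demand. For Theorem 4.2 we therefore delete some products, so that the demand they release pays for all rounding errors. Enumerating a few large items and sacrificing a cheap one is a familiar knapsack idea, related to [5, 15]. Here it must work for the denominators of all nests at once.

Given $S'\subseteq S$, call $\ell\in S'$ *protected* if there is a set $A$ with $\ell\in A\subseteq S'$, $|A|\le k$, and
$$\delta\big(Y_\ell(S')-Y_\ell(A)\big)\le Y_\ell(S)-Y_\ell(S').\tag{2}$$

**Lemma 4.3 (Creating Slack).** *Choose either*

*(a) $k=1+d(\lceil2d^2/\epsilon\rceil+1)$ and $\delta=N^{-d-1}$, or*

*(b) $k=\lceil(4/\epsilon)\log(4/\epsilon)\rceil$ and $\delta=\sigma/(ND)$.*

*For every $S$ and all nonnegative values $(a_\ell:\ell\in S)$, there is a subset $S'\subseteq S$ whose protected products have total value at least $(1-\epsilon/2)\sum_{\ell\in S}a_\ell$.*

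We prove this lemma in Section 4.2. The algorithm uses the profit scaling of Ibarra and Kim [6] and, like [3, 16], dynamic programming over rounded weights.

**NET$(k,\delta,\epsilon)$:**

**Input:** An instance with monotone profits, and parameters $k,\delta,\epsilon$.

**Description:** Build the grids of Section 3 and set $\mu=\epsilon M/(2N)$. When its parent supplies the value $y$, an offered product has the integer score
$$q_\ell(y)=\Big\lfloor\psi_\ell\big(\min\{v_\ell e^{-y},P_\ell(\{\ell\})\}\big)/\mu\Big\rfloor,\qquad q_\ell(\infty)=0.$$

Compute tables $\mathrm{Cap}_x(y,t,q)$ from the leaves upward. The value $y$ ranges over $\mathrm{Dom}(Y_{\mathrm{parent}(x)})\cup\{\infty\}$, except that $y=0$ at the root. The integer $q$ lies in $[0,2N^2/\epsilon]$. At a leaf, the only finite entries are
$$\mathrm{Cap}_\ell(y,0,0)=0,\qquad\mathrm{Cap}_\ell(y,v_\ell,q_\ell(y))=c_\ell.$$
At a nest $x$, for $t\in\mathrm{Dom}(V_x)$, let $y'=\lceil y+\alpha_x\log t\rceil_{Y_x}$, with $y'=\infty$ if $t=0$. Set
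$$\mathrm{Cap}_x(y,t,q)=\min\Big\{\sum_u\mathrm{Cap}_u(y',t_u,q_u)\ \Big|\ \Big\lceil b_x+\sum_ut_u^{\tau_u}\Big\rceil_{V_x}=t,\ \sum_uq_u=q\Big\},$$
where $u$ ranges over the children of $x$.

**Output:** Among the root entries that are at most $C$, choose one with the largest $q$. Recover an assortment $\hat S$ attaining it, and return the set $\hat S^+$ of Lemma 2.1.

Write $\hat F(S)=\sum_{\ell\in S}\psi_\ell(\hat P_\ell(S))$.

**Lemma 4.4 (Dynamic Program).** *The algorithm uses $O(nK^3N^4/\epsilon^2)$ operations. Its output is feasible and has profit at least $\hat F(S)-\epsilon M/2$ for every feasible $S$.*

*Proof.* The value $\hat V_x(S)$ depends only on $S\cap T_x$. Products outside $T_x$ affect the scores inside $T_x$ only through the value supplied by the parent of $x$. By induction on (1), $\mathrm{Cap}_x(y,t,q)$ is therefore the least capacity used by a subset of $T_x$ that has $\hat V_x=t$ and, when $y$ is supplied, total score $q$. So $\hat S$ maximizes the total score over feasible assortments.

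By Lemma 3.3, $\hat P_\ell(S)\le P_\ell(S)\le P_\ell(\{\ell\})$. The total score of $S$ is thus $\sum_{\ell\in S}\lfloor\psi_\ell(\hat P_\ell(S))/\mu\rfloor$. Lemma 2.1 now gives
$$F(\hat S^+)\ge F^+(\hat S)\ge\hat F(\hat S)\ge\hat F(S)-N\mu.$$
At each nest we enumerate $y$, at most two child weights and at most two child scores. This dominates the running time. ∎

### 4.1 Proofs of the Main Results (Theorems 4.1 and 4.2)

Let $S^*$ be optimal, so that $F^+(S^*)\ge Z^*$.

*Proof of Theorem 4.1.* Take $k=1$ and $\delta=\epsilon/(2N)$, so that $K=O(nN^3\log(2N)/\epsilon)$. For $\ell\in S^*$, Lemma 3.3 gives
$$\hat Y_\ell(S^*)\in I_{1+\delta}\big(Y_\ell(\{\ell\}),Y_\ell(S^*)\big).$$
By scale-convexity, $y\mapsto-\psi_\ell(v_\ell e^{-y})$ is concave and nondecreasing. Lemma 3.1 yields
$$\psi_\ell(\hat P_\ell(S^*))\ge\psi_\ell(P_\ell(S^*))-\delta\big[\psi_\ell(P_\ell(\{\ell\}))-\psi_\ell(P_\ell(S^*))\big]\ge\psi_\ell(P_\ell(S^*))-\delta M.$$
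Hence $\hat F(S^*)\ge Z^*-\epsilon M/2$. By Lemma 4.4, the output earns at least $Z^*-\epsilon M\ge(1-\epsilon)Z^*$. ∎

*Proof of Theorem 4.2.* Take $k$ and $\delta$ from Lemma 4.3, and apply that lemma to $S^*$ with $a_\ell=\psi_\ell(P_\ell(S^*))$. The resulting subset $S'$ is feasible. For each protected $\ell$, Lemma 3.3 and (2) give $\hat Y_\ell(S')\le Y_\ell(S^*)$, that is, $\hat P_\ell(S')\ge P_\ell(S^*)$. All terms of $\hat F$ are nonnegative, so $\hat F(S')\ge(1-\epsilon/2)Z^*$. Lemma 4.4 gives the guarantee and both running times. ∎

### 4.2 Proof of Lemma 4.3

We work in the original tree. Call a node $x$ *active* if $T_x$ meets $S$. Inactive nodes contribute constants that cancel in all the differences below, so we consider only active nodes.

**Part (a).** Let $m=\lceil2d^2/\epsilon\rceil$.

*Leaders.* Put $h(\ell)=\ell$ at a leaf. At a nest $x$, choose a child $u$ maximizing $V_x(\{h(u)\})$ and put $h(x)=h(u)$. Call this child *heavy* and the others *light*.

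For $\ell$ below a given child $u$, $V_x(\{\ell\})$ is an increasing function of $V_u(\{\ell\})$. By induction, $h(x)$ maximizes $V_x(\{\ell\})$ over $S\cap T_x$. Lemma 3.2 with $A=\emptyset$ then gives
$$V_x(S)\le N\,V_x(\{h(x)\}).\tag{3}$$

*Deletions.* For a proper descendant $z$ of $x$, define its effect on $x$ by
$$E_x(z)=\big(W_z(S)-W_z(\emptyset)\big)\prod_{u\text{ strictly between }z\text{ and }x}\tau_uV_u(S)^{-\alpha_u}.$$
For any $R\subseteq S$ and any non-root nest $u$, concavity gives
$$W_u(S)-W_u(R)\ge\tau_uV_u(S)^{-\alpha_u}\big(V_u(S)-V_u(R)\big).\tag{4}$$
Taking $R=\emptyset$ shows that $E_x(u)\ge E_x(z)$ whenever $u\ne x$ is the parent of $z$.

Sort the light proper descendants of $x$ by decreasing effect, breaking ties in favor of nodes closer to $x$. Let $\mathcal L_x$ consist of the first $m$, or of all of them if there are fewer. If $z\in\mathcal L_x$, then so is every light node strictly between $z$ and $x$.

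Let $a(z)$ be the total value of $S\cap T_z$. Whenever $|\mathcal L_x|=m$, mark a node $z_x\in\mathcal L_x$ minimizing $a(z)$. Obtain $S'$ by deleting from $S$ all products at or below marked nodes.

A product belongs to $T_z$ for at most $d$ nodes $z\in\mathcal L_x$, so $a(z_x)\le(d/m)\,a(x)$. It also belongs to at most $d$ nests. The deleted value is therefore at most a fraction $d^2/m\le\epsilon/2$ of the total. Since only light nodes are marked,
$$S'\cap T_u\ne\emptyset\quad\Longrightarrow\quad h(u)\in S'.\tag{5}$$
It remains to show that every product of $S'$ is protected.

*Anchors.* Fix a nest $x$ such that $T_x$ meets $S'$, and let
$$A_x=S'\cap\{h(z):z\in\mathcal L_x\cup\{x\}\}.$$
By (5), $h(x)\in A_x$. We claim that for every descendant $u$ of $x$,
$$A_x\cap T_u\neq\emptyset\quad\Longrightarrow\quad h(u)\in A_x.\tag{6}$$

Suppose $h(z)\in A_x\cap T_u$ with $z\in\mathcal L_x\cup\{x\}$. If $u$ is at or below $z$, then $h(u)=h(z)$. Otherwise $u$ is above $z$. Let $u'$ be the first node on the path from $u$ up to $x$, inclusive, that is light or equals $x$. Then $h(u)=h(u')$ and $u'\in\mathcal L_x\cup\{x\}$, while $h(u)\in S'$ by (5). This proves (6).

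*Comparing error and slack.* Let $\mathcal Z$ be the set of nodes $z$ below $x$ such that $T_z$ meets $S'$ and misses $A_x$, while $T_{\mathrm{parent}(z)}$ meets $A_x$. These nodes have disjoint subtrees, so $|\mathcal Z|\le N$. Each is light by (6), and none belongs to $\mathcal L_x$ by (5).

For a nest $u$ strictly below $x$ such that $T_u$ meets $A_x$, concavity, (3) and (6) give
$$W_u(S')-W_u(A_x)\le\tau_uV_u(A_x)^{-\alpha_u}\big(V_u(S')-V_u(A_x)\big)\le N\tau_uV_u(S)^{-\alpha_u}\big(V_u(S')-V_u(A_x)\big).$$
Apply this inequality repeatedly, starting from the children of $x$. Leaves in $A_x$ and subtrees missing $S'$ contribute zero. A node $z\in\mathcal Z$ contributes at most $W_z(S)-W_z(\emptyset)$, and at most $d-1$ nests lie strictly between it and $x$. Hence
$$V_x(S')-V_x(A_x)\le N^{d-1}\sum_{z\in\mathcal Z}E_x(z).$$

If $\mathcal Z\ne\emptyset$, then $|\mathcal L_x|=m$, so $z_x$ exists and $E_x(z)\le E_x(z_x)$ for all $z\in\mathcal Z$. Since $S'$ misses $T_{z_x}$, applying (4) with $R=S'$ along the path from $z_x$ to $x$ gives $V_x(S)-V_x(S')\ge E_x(z_x)$. Whether or not $\mathcal Z$ is empty, we obtain
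$$V_x(S')-V_x(A_x)\le N^d\big(V_x(S)-V_x(S')\big).$$
Using (3) once more,
$$\log\frac{V_x(S')}{V_x(A_x)}\le\frac{V_x(S')-V_x(A_x)}{V_x(A_x)}\le N^{d+1}\,\frac{V_x(S)-V_x(S')}{V_x(S)}\le N^{d+1}\log\frac{V_x(S)}{V_x(S')}.\tag{7}$$

For $\ell\in S'$, let $A$ be the union of $\{\ell\}$ and the sets $A_x$ over the nests containing $\ell$. Then $A\subseteq S'$, $|A|\le1+d(m+1)=k$, and $V_x(A)\ge V_x(A_x)$ for each of these nests. Multiplying (7) by $\alpha_x$ and summing proves (2).

**Part (b).** For $j\in S\cap T_x$, let $P_{j|x}$ be the product of the ratios $W_u(S)/V_{\mathrm{parent}(u)}(S)$ over the nodes $u\ne x$ on the path from $j$ to $x$. For $R\subseteq S$, let $r_x=1-V_x(R)/V_x(S)$. At a nest,
$$r_x=\sum_{u\text{ active child of }x}\frac{W_u(S)}{V_x(S)}\big(1-(1-r_u)^{\tau_u}\big).$$
Since $\tau r\le1-(1-r)^\tau\le r$ for $r\in[0,1]$, induction gives
$$\sigma\sum_{j\in(S\setminus R)\cap T_x}P_{j|x}\ \le\ r_x\ \le\sum_{j\in(S\setminus R)\cap T_x}P_{j|x}.$$
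If $R$ meets $T_x$, then $\lambda=\log(V_x(S)/V_x(R))$ satisfies $r_x\le\lambda\le(1+\lambda)r_x\le Dr_x$.

Fix $\ell\in S$, and let $w_j=\sum_x\alpha_xP_{j|x}$, summed over the nests containing both $\ell$ and $j$. Whenever $\ell\in R\subseteq S$, the bounds above give
$$\sigma\sum_{j\in S\setminus R}w_j\ \le\ Y_\ell(S)-Y_\ell(R)\ \le\ D\sum_{j\in S\setminus R}w_j.\tag{8}$$

Obtain $S'$ by deleting each product independently with probability $\epsilon/4$. List $S\setminus\{\ell\}$ by decreasing $w_j$. Let $A$ consist of $\ell$ and the longest prefix of this list that contains no deleted product. With probability at least $1-\epsilon/4-(1-\epsilon/4)^k\ge1-\epsilon/2$, the product $\ell$ survives and $|A|\le k$.

In that event $A\subseteq S'$. Either $A=S$, or a product of largest $w_j$ in $S\setminus A$ was deleted. In both cases $\sum_{S\setminus A}w_j\le N\sum_{S\setminus S'}w_j$, and (8) gives
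$$Y_\ell(S')-Y_\ell(A)\le Y_\ell(S)-Y_\ell(A)\le\frac{ND}{\sigma}\big(Y_\ell(S)-Y_\ell(S')\big).$$
Thus each product is protected with probability at least $1-\epsilon/2$. By linearity of expectation, some outcome $S'$ has the required value. ∎

### 4.3 Extensions and Finite Precision

The FPTAS also covers the sum-of-ratios problem of [15] with fixed costs subtracted, as well as mixtures of nested logit models.

**Corollary 4.5.** *In the same operation model, each of the following problems has an FPTAS under a capacity constraint.*

*(i) For any number of disjoint groups $H_i$, exponents $0\le\alpha_i<1$, and data $u_\ell,f_\ell\ge0$ and $v_\ell>0$, maximize*
$$\sum_{i:\,S\cap H_i\ne\emptyset}\frac{\sum_{\ell\in S\cap H_i}u_\ell}{\big(\sum_{\ell\in S\cap H_i}v_\ell\big)^{\alpha_i}}-\sum_{\ell\in S}f_\ell.$$

*(ii) NET PROFIT with scale-convex profits, when demand is a mixture of a fixed number of models from Section 2 that share one tree.*

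*Proof.* (i) The proof of Theorem 4.1 uses only that the exponent $\alpha$ at the root is nonnegative. Set it to zero, take the groups as nests with no-purchase weight zero, and let $\varphi_\ell(p)=(u_\ell/v_\ell)p-f_\ell$ for all $p>0$.

(ii) Give each customer class $i$ its own grids and its own copy of $(y,t)$ in the tables. Score a product by applying $\psi_\ell$ to the mixture of its rounded probabilities, capped at its singleton probability. Lemma 3.1 holds, with the same proof, for concave maps of several variables that are nondecreasing in each variable. With mixing weights $\theta_i$, one such map is $(y_i)\mapsto-\log\sum_i\theta_iv_{i\ell}e^{-y_i}$. Hence $-\log\hat P_\ell(S)\in I_{1+\delta}(-\log P_\ell(\{\ell\}),-\log P_\ell(S))$, and the proof of Theorem 4.1 applies. ∎

Finally, Theorems 4.1 and 4.2 need only polynomially many bits under the following assumptions. The weights, factors and capacities are rational, with total length at most $L$, and $M\ge2^{-L}$. Each $\psi_\ell$ is $2^L$-Lipschitz and can be evaluated to any precision in time polynomial in $L$ and the number of bits requested.

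Whether $V_x(S)=0$ can be tracked exactly. Every nonzero estimate of $V_x$ lies between $2^{-O(L)}$ and $2^{O(L)}$, where the powers and logarithms in (1) are $2^{O(L)}$-Lipschitz. Compute all grid points to within $\eta$.

Suppose a computed number $\tilde t$ is within $\xi\ge\eta$ of a $\rho$-estimate $t$, where the bound $\xi$ does not depend on the assortment. Round $\tilde t$ to the least computed grid point that is at least $\tilde t-2\xi$. The computed copy of $\lceil t\rceil_g$ is eligible, so the result lies in $[t-3\xi,\ \lceil t\rceil_g+\eta]$. By the claim in the proof of Lemma 3.3, it is within $3\xi$ of a $(1+\gamma)\rho$-estimate.

After at most $2n$ successive roundings, each computed $\hat Y_\ell(S)$ is within $2^{O(nL)}\eta$ of a number satisfying Lemma 3.3. A choice with $\log(1/\eta)=O(nL+\log(1/\epsilon))$ makes the resulting error in each product's profit smaller than $\mu/2$. We then output the products of $\hat S$ that have a positive computed score, all of which are profitable. The additional loss is $O(\epsilon M)$, which is absorbed by rescaling $\epsilon$.
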